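# One round of Gomory–Chvátal cuts or at least linearly many: a dichotomy for Sherali–Adams formulations over finite constraint languages

Claude

*Autonomous unpublished manuscript*

*Keywords:* Integer programming, Cutting planes, Gomory–Chvátal closure, Rank, Constraint satisfaction

**Abstract.** For every finite language of constraints and cost functions on a finite domain, we determine whether Gomory–Chvátal cuts quickly reach the optimal value on a fixed-level Sherali–Adams formulation. If the language is on the tractable side of the complexity dichotomy for valued constraint satisfaction, then one round always suffices, at a level that depends only on the language. This half builds on a recent theorem on cohomological consistency. For every other language and every fixed level, some instances with $O(n)$ variables need $\Omega(n)$ rounds, even of split cuts. No complexity assumption is used.

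## 1. Introduction

The Gomory–Chvátal procedure reaches the integral hull $P_I$ of a polytope $P$ by repeatedly rounding valid inequalities, and the rank of $P$ counts the rounds. Chvátal [11] proposed this number as a measure of the difficulty of combinatorial problems. Its extreme behavior in the $n$-dimensional 0/1-cube is now known. The maximum is $\Theta(n^2)$ [15,23], and it drops to $n$ if $P_I=\emptyset$ [7,12]. Pokutta and Schulz [22] showed that an integer-empty polytope attains rank $n$ exactly when it meets every edge of the cube. Such a polytope needs exponentially many inequalities. This leaves the corresponding question for compactly described problems: which of them have large rank, and are these the hard ones?

In the original variables, rank and hardness do not match. Parity equations are easy to solve, but their clause relaxations have linear Gomory–Chvátal rank [9] and linear split rank [14]. Linearizing products of variables, without rounding, does not match hardness either. A fixed level of the Sherali–Adams hierarchy [26] solves exactly the constraint languages that satisfy the bounded width condition, and all others, including parity equations, need linear level even in the Lasserre hierarchy [27,28].

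We show that linearization and rounding together match it exactly. We consider the problem of minimizing a sum of cost functions from a fixed finite set $\Gamma$ over a finite domain, where infinite costs express constraints. This covers, for example, 3-satisfiability, 3-coloring, equations over finite groups, vertex cover, and minimum and maximum cut. The problem is solvable in polynomial time if $\Gamma$ has a cyclic fractional polymorphism, and it is NP-hard otherwise [8,18,19,29]. Let $P_k(\Phi)$ be the level-$k$ Sherali–Adams polytope of an instance $\Phi$, with all its coordinates regarded as 0/1-variables.

In the first case, we prove that there is a level $k=k(\Gamma)$ at which the *first* Gomory–Chvátal closure of $P_k(\Phi)$ always gives the optimal value. In particular, it is empty if $\Phi$ is infeasible. In the second case, we construct instances of size $O(n)$ that need $\lfloor n/C^k\rfloor$ rounds, even of split cuts, at all levels $k$ simultaneously. Here $C$ is an absolute constant. For pure feasibility problems and a sufficiently large fixed level, the worst-case rank of the integer-empty polytopes is therefore either at most one or $\Theta(n)$, which is the largest possible order.

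For the upper bound, we use the behavior of the closure on faces, which also underlies the Sandwich Theorem of [22], to show that one round is at least as strong as the cohomological consistency test of Ó Conghaile [21]. We then apply two known results: the recent theorem that this test decides all tractable feasibility problems [30], and a theorem of Kolmogorov, Krokhin and Rolínek [18].

Most of the work goes into the lower bound. The classical technique protects half-integral points [9,12,13,14]. It applies to parity equations, so it cannot carry over unchanged to $P_k(\Phi)$. Lower bounds for the cohomological test [10,20] do not exclude even a single round of cuts. Communication complexity gives rank bounds of roughly $\sqrt n$ for general inferences with polynomial inequalities of fixed degree [4,16], but the formulas, and their constraint languages, depend on the degree. Our proof takes local distributions on expanders from [5], classes of characters from [17,24], and the use of two different primes from [6,20]. Its new step is an alternative for integral linear functions on the lifted space: after a bounded amount of conditioning, their values either become integral or spread beyond any given unit interval.

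Section 2 fixes notation and states the results that we quote. Section 3.1 contains the upper bounds. We construct a hard system modulo six in Section 3.2 and bound its split rank in Section 3.3. In Section 3.4, we transfer this bound to all hard languages and obtain the characterization.

## 2. Preliminaries

Let $P\subseteq\mathbb R^N$ be a rational polytope. Its *Gomory–Chvátal closure* $P'$ consists of the points that satisfy $ax\le\lfloor\max_{y\in P}ay\rfloor$ for all $a\in\mathbb Z^N$. Its *split closure* is

$$P^{[1]}:=\bigcap_{a\in\mathbb Z^N,\ a_0\in\mathbb Z}\operatorname{conv}\{x\in P\mid ax\le a_0\text{ or }ax\ge a_0+1\}.$$

We denote the iterated closures by $P^{(t)}$ and $P^{[t]}$. Both operators are monotone, and $P_I\subseteq P^{[t]}\subseteq P^{(t)}$. The *rank* $\operatorname{rk}(P)$ is the least $t$ with $P^{(t)}=P_I$.

**Lemma 2.1** (*[25, Chapter 23]*). *If $F$ is a face of a rational polytope $P$, then $F'=P'\cap F$.*

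The next lemma follows by pulling back $a$ to $a\Lambda$.

**Lemma 2.2.** *Let $\Lambda$ be an integral matrix with $\Lambda P\subseteq Q$. Then $\Lambda P^{(t)}\subseteq Q^{(t)}$ and $\Lambda P^{[t]}\subseteq Q^{[t]}$ for all $t$.*

A *language* $\Gamma$ on a finite set $A$ is a finite set of functions $f:A^s\to\mathbb Q\cup\{\infty\}$ of various arities $s$. It is *crisp* if all values are $0$ or $\infty$, in which case we view its functions as constraints. An *instance* with variable set $V$ is a sum

$$\Phi(z)=\sum_j w_jf_j(z_{v_{j1}},\dots,z_{v_{js_j}}),\qquad z\in A^V,$$

where $f_j\in\Gamma$, $w_j\in\mathbb Z_{\ge0}$, and $0\cdot\infty=\infty$. Its minimum is $\operatorname{opt}(\Phi)$, and $\Phi$ is *infeasible* if $\operatorname{opt}(\Phi)=\infty$. A partial assignment $\tau\in A^T$, $T\subseteq V$, is *feasible* if every term whose variables lie in $T$ is finite at $\tau$.

A *level* $k$ is always at least the largest arity in $\Gamma$. The polytope $P_k(\Phi)$ has a coordinate $x_\tau\ge0$ for each $\tau\in A^T$ with $|T|\le k$. It is defined by $x_\tau=0$ for infeasible $\tau$ and by

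$$x_\emptyset=1,\qquad\sum_{b\in A}x_{\tau\cup\{v\mapsto b\}}=x_\tau\quad(\tau\in A^T,\ |T|<k,\ v\notin T).\tag{1}$$

Thus a point of $P_k(\Phi)$ is a consistent family of probability distributions on the sets $A^T$. The integral points correspond to the assignments of finite cost. The objective $cx$ is the sum of the expected values of the terms of $\Phi$. We say that $t$ rounds of Gomory–Chvátal cuts *solve $\Phi$ at level $k$* if

$$\min\{cx\mid x\in P_k(\Phi)^{(t)}\}=\operatorname{opt}(\Phi),$$

where $\min\emptyset=\infty$, and likewise for split cuts. For infeasible $\Phi$, this means $\operatorname{rk}(P_k(\Phi))\le t$.

An $m$-ary *fractional polymorphism* of $\Gamma$ is a probability distribution on operations $g:A^m\to A$ such that

$$\mathbb E_g\,f(g(z^1,\dots,z^m))\le\frac1m\sum_{i=1}^mf(z^i)\tag{2}$$

for all $f\in\Gamma$ and all tuples $z^i$ with $f(z^i)<\infty$. Here $g$ acts coordinatewise. An operation is *cyclic* if $m\ge2$ and $g(b_1,\dots,b_m)=g(b_2,\dots,b_m,b_1)$ holds identically. A fractional polymorphism is *cyclic* if it is supported on cyclic operations.

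Let $\mathcal C(\Gamma)$ be the union of the supports of all fractional polymorphisms. We allow the arguments of an operation to be indexed by any nonempty finite set. For $g:A^X\to A$ and $\pi:X\to Y$, define $g^\pi:A^Y\to A$ by $g^\pi(u):=g(u\circ\pi)$.

**Lemma 2.3.** (a) (*[19,27]*) *The set $\mathcal C(\Gamma)$ is a clone, i.e., it contains the projections and is closed under composition.*

(b) (*[2,3]*) *If a clone on a finite set contains no cyclic operation, then one can assign to each of its operations $g:A^X\to A$ an element $\xi(g)\in X$ such that $\xi(g^\pi)=\pi(\xi(g))$ for all $g$ and $\pi$.*

Kolmogorov, Krokhin and Rolínek proved that, given a cyclic fractional polymorphism, the basic LP relaxation becomes exact when each variable is restricted to the values that it takes in assignments of finite cost. Every point of $P_k(\Phi)$ gives a solution of the basic relaxation with the same cost, so we can use their theorem in the following form.

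**Theorem 2.4** (*[18]*). *Let $\Gamma$ have a cyclic fractional polymorphism, let $\Phi$ be an instance, and let $x\in P_k(\Phi)$. If every $v\mapsto b$ with $x_{v\mapsto b}>0$ extends to an assignment of finite cost, then $cx\ge\operatorname{opt}(\Phi)$.*

An instance is *cohomologically $k$-consistent* [21] if there is a nonempty set $H$ of feasible partial assignments, each on at most $k$ variables, with two properties:

(H1) $H$ is closed under restriction, and each member on fewer than $k$ variables extends within $H$ to any further variable.

(H2) For each $\tau\in H\cap A^T$, the equations (1) have an integral solution $y$, possibly with negative entries, that vanishes outside $H$ and has $y_\tau=1$ and $y_\rho=0$ for all other $\rho\in A^T$.

**Theorem 2.5** (*[30]*). *Suppose that all constraints of a crisp language are preserved by a cyclic operation $g$ with $g(b,\dots,b)=b$ for all $b$. Then there is $k_0$ such that, for $k\ge k_0$, every cohomologically $k$-consistent instance is feasible.*

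According to [30], this theorem was also announced by Peng and Wu.

## 3. Cutting planes for $P_k(\Phi)$

### 3.1. Upper bounds

The argument behind the Sandwich Theorem [22, Theorem 3.7] bounds the rank by the number of original variables.

**Lemma 3.1.** *If $\Phi$ is infeasible and has $n$ variables, then $\operatorname{rk}(P_k(\Phi))\le n$.*

**Proof.** For $\sigma\in A^S$, let $F_\sigma$ be the face on which $x_{v\mapsto\sigma(v)}=1$ for all $v\in S$. We show $\operatorname{rk}(F_\sigma)\le n-|S|$ by downward induction. If $S=V$, the face is empty. Otherwise, choose $v\notin S$. By induction and Lemma 2.1, $x_{v\mapsto b}<1$ holds on $F_\sigma^{(n-|S|-1)}$ for all $b\in A$. The next round gives $x_{v\mapsto b}\le0$ for all $b$, which contradicts (1). □

The next lemma shows that a nonempty first closure has strong arithmetic consequences.

**Lemma 3.2.** *Let $P=\{x\ge0\mid Mx=d\}$ be a rational polytope with $P'\ne\emptyset$. Let $H$ be the set of coordinates that do not vanish identically on $P'$, and let*

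$$L:=\{x\mid Mx=d,\ x_j=0\text{ for }j\notin H\}.$$

*Suppose that $X\subseteq H$ and that $\sum_{j\in X}x_j=1$ on $L$. Then, for each $i\in X$, there is an integral $y\in L$ with $y_i=1$ and $y_j=0$ for $j\in X\setminus\{i\}$.*

**Proof.** Suppose not. The integer Farkas lemma [25, Corollary 4.1a] gives an integral vector $a$ and rational numbers $\mu$ and $\lambda_j$ such that

$$ax=\mu+\sum_{j\in X}\lambda_jx_j\quad\text{on }L,\qquad\mu+\lambda_i\notin\mathbb Z.$$

As $\sum_{j\in X}x_j=1$, we may add $\mu$ to every $\lambda_j$ and assume $\mu=0$. After subtracting $\lfloor\lambda_j\rfloor$ from both $\lambda_j$ and $a_j$, we have $0\le\lambda_j<1$ for all $j\in X$, and $\lambda_i>0$.

Now $ax<1$ holds on the face $F:=P\cap L$. Hence $ax\le0$ holds on $F'=P'\cap F=P'$. This forces $x_i=0$ on $P'$, contradicting $i\in H$. □

**Theorem 3.3.** *If $\Gamma$ has a cyclic fractional polymorphism, then there is $k(\Gamma)$ such that one round of Gomory–Chvátal cuts solves every instance at every level $k\ge k(\Gamma)$.*

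**Proof.** We first pass to a smaller domain in the standard way. Choose a unary $e\in\mathcal C(\Gamma)$ whose image $B$ is as small as possible, and a cyclic $g\in\mathcal C(\Gamma)$. The map $h(b):=e(g(b,\dots,b))$ permutes $B$, since otherwise $h\circ e$ would have a smaller image. Choose $l\ge1$ such that $h^l$ is the identity on $B$. Then $h^{l-1}\circ e\circ g$ is a cyclic operation on $B$ that maps $(b,\dots,b)$ to $b$. It preserves the relations $\{z\in B^s\mid f(z)<\infty\}$, $f\in\Gamma$, and the singletons $\{b\}$, $b\in B$. Apply Theorem 2.5 to this crisp language, with $k_0$ at least the largest arity, and put $k(\Gamma):=k_0+1$.

Let $P:=P_k(\Phi)$ with $k\ge k(\Gamma)$. If $P'=\emptyset$, we are done. Otherwise, let $x$ minimize $c$ over $P'$. Each unary $u\in\mathcal C(\Gamma)$ induces an integral linear map

$$(u_*x)_\tau:=\sum_{\rho:\,u\circ\rho=\tau}x_\rho$$

from $P$ to $P$, and hence from $P'$ to $P'$. If $u$ is drawn from a unary fractional polymorphism, then $\mathbb E\,c(u_*x)\le cx$ by (2). So $u_*x$ is optimal for every $u$ in the support. In particular, $\bar x:=e_*x$ is optimal. Let $F$ be the face of $P$ on which $x_\tau=0$ whenever $\tau$ takes a value outside $B$. Then $\bar x\in P'\cap F=F'$.

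Let $H$ be the set of coordinates that do not vanish identically on $F'$. It is the support of a point of $P$, so it satisfies (H1). Lemma 3.2, applied to $F$ and $X=H\cap A^T$, gives (H2).

Suppose that $\bar x_{v\mapsto b}>0$, and write $\tau^+:=\tau\cup\{v\mapsto b\}$ when this is a partial assignment. Let $H^+$ consist of all $\tau$ on at most $k-1$ variables with $\tau^+\in H$. This set is nonempty and inherits (H1) at level $k-1$. It also inherits (H2): if $y$ is the solution for $\tau^+$, then $y'_\rho:=y_{\rho^+}$ is a solution for $\tau$, where $y'_\rho:=0$ if $\rho^+$ is undefined. Thus the feasibility constraints of $\Phi$ on $B$, together with $z_v=b$, are cohomologically $(k-1)$-consistent. By Theorem 2.5, $v\mapsto b$ extends to an assignment of finite cost.

Theorem 2.4 now gives $c\bar x\ge\operatorname{opt}(\Phi)$. The reverse inequality holds because $P_I\subseteq P'$. □

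### 3.2. Properties of a system modulo six

Let $E:=\{0,2,3,4\}\subseteq\mathbb Z_6$ be the set of residues that are divisible by two or by three. Given seven-element sets $N_1,\dots,N_{5n}\subseteq[n]:=\{1,\dots,n\}$ and $b_1,\dots,b_{5n}\in\mathbb Z_6$, we define a crisp instance $\Psi_n$ on $z\in\mathbb Z_6^n$ by the constraints

$$\eta_j(z):=\sum_{v\in N_j}z_v-b_j\in E\qquad(j\in[5n]).$$

We write $N(J):=\bigcup_{j\in J}N_j$ and $m(U):=|\{j\mid N_j\subseteq U\}|$.

**Lemma 3.4.** *There is $\gamma>0$ such that, for all large $n$ and $r:=\gamma n$, one can choose $\Psi_n$ so that*

(a) *$m(U)\le\frac2{11}|U|$ whenever $|U|\le r$;*

(b) *every assignment violates more than $r$ constraints.*

**Proof.** Choose all $N_j$ and $b_j$ independently and uniformly. If (a) fails, then, for some $1\le s\le r$, there are $s$ sets $N_j$ inside a set of $\lfloor5.5s\rfloor$ variables. This has probability at most

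$$\sum_{1\le s\le r}\binom{5n}{s}\binom{n}{\lfloor5.5s\rfloor}\Bigl(\frac{5.5s}{n}\Bigr)^{7s}\le\sum_{1\le s\le r}\bigl(C_0\sqrt{s/n}\bigr)^s$$

for an absolute constant $C_0$. A fixed assignment satisfies each constraint independently with probability $\frac23$. So (b) fails with probability at most

$$6^n\Bigl(\frac23\Bigr)^{5n}\sum_{i\le r}\binom{5n}{i}=\Bigl(\frac{64}{81}\Bigr)^n\sum_{i\le r}\binom{5n}{i}.$$

Both bounds are below $\frac12$ for small $\gamma$ and large $n$. □

We fix such an instance and put $\delta(U):=|U|-5m(U)$. Then $\delta(U)\ge|U|/11$ whenever $|U|\le r$. A set $S$ is *closed* if $|S|\le r/2$ and $\delta(U)\ge\delta(S)$ for all $U\supseteq S$ with $|U|\le r$. The empty set is closed.

**Lemma 3.5.** *Let $S$ be closed.*

(a) *If $\delta(S)+|T|\le r/22$, then there is a closed set $U\supseteq S\cup T$ with $\delta(U)\le\delta(S)+|T|$.*

(b) *Suppose that $N_j\not\subseteq S$ for all $j\in J$ and that $|S\cup N(J)|\le r$. Then at least $3|J|$ variables outside $S$ lie in exactly one of the sets $N_j$, $j\in J$.*

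**Proof.** For (a), note that $|S\cup T|\le11\delta(S)+|T|\le r$. Let $U$ minimize $\delta$ among the supersets of $S\cup T$ of size at most $r$. Then $\delta(U)\le\delta(S)+|T|$ and $|U|\le11\delta(U)\le r/2$, so $U$ is closed.

For (b), the inequality $\delta(S\cup N(J))\ge\delta(S)$ gives $|N(J)\setminus S|\ge5|J|$. These variables have at most $7|J|$ occurrences in total. So at least $2\cdot5|J|-7|J|$ of them occur only once. □

Until the end of Section 3.3, we fix a level $k\ge7$, put

$$q:=24^k,\qquad D:=32kq^3,$$

and assume $D\le r/44$. A *state* is a feasible assignment $\sigma$ on a closed set $S$ with $\delta(S)\le r/44$. We write $\delta(\sigma):=\delta(S)$. A function of $z$ is *local* if it depends on at most $18k$ variables. By Lemma 3.5(a), the domain of a state and the variables of a local function lie in a common closed set.

We extend a state at random in three different ways. Let

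$$(G_1,E_1):=(\mathbb Z_6,E),\qquad(G_2,E_2):=(\{0,3\},\{0,2,4\}),\qquad(G_3,E_3):=(\{0,2,4\},\{0,3\}).$$

For $S\subseteq U$, let $J(S,U):=\{j\mid N_j\subseteq U,\ N_j\not\subseteq S\}$. For a state $\sigma$ on $S$ and $p\in\{1,2,3\}$, let $\Omega_p(\sigma,U)$ be the set of extensions $z$ of $\sigma$ to $U$ with

$$z_v\in G_p\quad(v\in U\setminus S),\qquad\eta_j(z)\in E_p\quad(j\in J(S,U)).$$

All these extensions are feasible, because $E_p\subseteq E$.

**Lemma 3.6.** *Let $\sigma$ be a state on $S$, and let $S\subseteq U\subseteq W$, where $U$ is closed and $|W|\le r$. Then all members of $\Omega_p(\sigma,U)$ have the same positive number of extensions in $\Omega_p(\sigma,W)$. For $p\in\{2,3\}$, this number is a power of $p$. For $p=1$, a uniformly chosen extension makes the values $\eta_j$, $j\in J(U,W)$, independent and uniform on $E$.*

**Proof.** By repeated use of Lemma 3.5(b), we can order $J(U,W)$ so that each constraint has a pivot variable outside $U$ that occurs in no earlier constraint. Give arbitrary values in $G_p$ to the other variables of $W\setminus U$, and then assign the pivots in order. For $p=1$, each element of $E$ is the value of $\eta_j$ for exactly one choice of the pivot. For $p\in\{2,3\}$, every coset of $G_p$ meets $E_p$ exactly once, so the pivot is determined, and $|G_p|=p$. □

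For a local function $f$, let $\mathbb E_p^\sigma f$ be its mean over $\Omega_p(\sigma,U)$, where $U$ is any closed set containing $S$ and the variables of $f$. The union of two closed sets has size at most $r$, so Lemma 3.6 shows that the choice of $U$ does not matter. We obtain points $x^{\sigma,p}\in P_k(\Psi_n)$ by setting

$$x^{\sigma,p}_\tau:=\mathbb E_p^\sigma\,\mathbf 1[z|_T=\tau]\qquad(\tau\in\mathbb Z_6^T,\ |T|\le k).$$

For $p\in\{2,3\}$, their denominators are powers of $p$. We write $x^\sigma:=x^{\sigma,1}$.

Lemma 3.6 also gives a rule for conditioning. If $S'\supseteq S$ is closed, $\delta(S')\le r/44$, and $\sigma'$ is uniform in $\Omega_1(\sigma,S')$, then

$$\mathbb E_{\sigma'}\,\mathbb E_1^{\sigma'}f=\mathbb E_1^\sigma f\tag{3}$$

for every local $f$. In particular, the mean of $x^{\sigma'}$ is $x^\sigma$.

### 3.3. The protection theorem

We first expand an integral linear function in an orthonormal system. The important point is that nonzero coefficients are bounded away from zero, independently of $n$ and of the function.

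**Lemma 3.7.** *Let $\sigma$ be a state on $S$. There is a finite set $\mathcal M\ni1$ of complex functions of modulus one, each depending on at most $8k$ variables, with the following properties.*

(a) *For distinct $\phi,\phi'\in\mathcal M$, we have $\mathbb E_1^\sigma[\phi\overline{\phi'}]=0$.*

(b) *For every integral vector $a$, there are coefficients $\hat a_\phi$, each zero or of modulus at least $1/q$, such that*

$$ax^{\sigma',p}=\sum_{\phi\in\mathcal M}\hat a_\phi\,\mathbb E_p^{\sigma'}\phi\tag{4}$$

*for all states $\sigma'$ extending $\sigma$ and all $p\in\{1,2,3\}$.*

**Proof.** Let $\zeta$ be a primitive sixth root of unity. For $\alpha\in\mathbb Z_6^{[n]\setminus S}$, put $\chi_\alpha(z):=\zeta^{\alpha z}$, and call $\alpha$ *short* if it has at most $k$ nonzero entries. In this proof, $j$ ranges over the constraints with $N_j\not\subseteq S$, and $\ell_j$ is the incidence vector of $N_j\setminus S$.

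Suppose that $\alpha$ and $\beta$ are short and that

$$\alpha-\beta=\sum_{j\in J}y_j\ell_j,\qquad y_j\in\mathbb Z_6\setminus\{0\}.\tag{5}$$

If $|S\cup N(J)|\le r$, then the right-hand side has at least $3|J|$ nonzero entries, by Lemma 3.5(b). Hence $3|J|\le2k$. Call $\alpha$ and $\beta$ *equivalent* if (5) holds with $|J|\le k$. The sum of two such relations involves at most $2k$ constraints. Since $|S|+14k\le r$, it then involves at most $k$. So this is an equivalence relation. We choose a representative of each class, with $0$ representing its own class.

Let $\psi_0=1,\psi_1,\psi_2,\psi_3:E\to\{-1,1\}$ be the rows of a Hadamard matrix, extended to $\mathbb Z_6$ by the value $1$. Let $\mathcal M$ consist of the functions

$$\chi_\beta\prod_{j\in J}\psi_{i_j}(\eta_j),\qquad\beta\text{ a representative},\quad|J|\le k,\quad i_j\in\{1,2,3\}.$$

To prove (a), take two such functions, with representatives $\beta$ and $\beta'$, and a closed set $U\supseteq S$ that contains all variables involved. Choose $z\in\Omega_1(\sigma,U)$ uniformly and condition on the values $\eta_j$, $j\in J(S,U)$. Then $z|_{U\setminus S}$ is uniform on a coset of the subgroup defined by $\ell_jz=0$, $j\in J(S,U)$. The character $\chi_{\beta-\beta'}$ has mean zero on this coset unless $\beta-\beta'$ is a combination of these $\ell_j$. In that case, $\beta$ and $\beta'$ are equivalent, by the bound following (5), and thus equal. For $\beta=\beta'$, orthogonality follows because the $\eta_j$ are independent and uniform on $E$.

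To prove (b), consider extensions of $\sigma$. Fourier inversion writes each indicator $\mathbf 1[z|_T=\tau]$, $|T|\le k$, as a combination of short characters with coefficients in $6^{-k}\mathbb Z[\zeta]$. If $\beta$ represents $\alpha$, then (5) gives

$$\chi_\alpha=\zeta^s\chi_\beta\prod_{j\in J}\zeta^{y_j\eta_j},\qquad|J|\le k,$$

for some integer $s$. On $E$, each function $\eta\mapsto\zeta^{y_j\eta}$ is a combination of $\psi_0,\dots,\psi_3$ with coefficients in $\frac14\mathbb Z[\zeta]$. This expresses $\chi_\alpha$ through $\mathcal M$ with coefficients in $4^{-k}\mathbb Z[\zeta]$. The identity involves at most $9k$ variables and holds for every extension of $\sigma$ that satisfies the constraints in $J$. We may therefore apply any $\mathbb E_p^{\sigma'}$ to it.

Summing with the weights $a_\tau$ gives (4) with $\hat a_\phi\in q^{-1}\mathbb Z[\zeta]$. Finally, every nonzero element of $\mathbb Z[\zeta]$ has modulus at least one. □

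This yields the alternative announced in the introduction.

**Lemma 3.8.** *Let $\sigma$ be a state on $S$ with $\delta(S)+8kq^2\le r/44$, and let $a$ and $a_0$ be integral. There is a closed set $S'\supseteq S$ with $\delta(S')\le\delta(S)+8kq^2$ such that, for uniform $\sigma'\in\Omega_1(\sigma,S')$, the random variable $Z:=ax^{\sigma'}$ satisfies at least one of the following:*

(i) *$Z$ is always an integer;*

(ii) *$\mathbb E\operatorname{dist}(Z,[a_0,a_0+1])\ge\frac1{2q}$.*

**Proof.** Let $\mathcal N:=\{\phi\in\mathcal M\setminus\{1\}\mid\hat a_\phi\ne0\}$. We distinguish two cases.

Case $|\mathcal N|\le q^2$. By Lemma 3.5(a), we can choose $S'$ to contain the variables of all $\phi\in\mathcal N$. Then $\mathbb E_p^{\sigma'}\phi=\phi(\sigma')$ for these $\phi$, so the right-hand side of (4) does not depend on $p$. Hence

$$Z=ax^{\sigma',2}=ax^{\sigma',3}\in\mathbb Z[\tfrac12]\cap\mathbb Z[\tfrac13]=\mathbb Z.$$

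Case $|\mathcal N|>q^2$. Choose $\mathcal N_0\subseteq\mathcal N$ of size $q^2$, let $S'$ contain the variables of its members, and put

$$Y:=\frac1q\sum_{\phi\in\mathcal N_0}\frac{\hat a_\phi}{|\hat a_\phi|}\,\phi(\sigma').$$

Then $|Y|\le q$, and Lemma 3.7(a) gives $\mathbb EY=0$ and $\mathbb E|Y|^2=1$. Each $\phi\in\mathcal N_0$ is determined by $\sigma'$. So (4) and (3) give

$$\mathbb E\bigl[Z\,\overline{\phi(\sigma')}\bigr]=\sum_{\phi'\in\mathcal M}\hat a_{\phi'}\,\mathbb E_1^\sigma[\phi'\overline\phi]=\hat a_\phi.$$

Therefore $\mathbb E[Z\overline Y]=q^{-1}\sum_{\phi\in\mathcal N_0}|\hat a_\phi|\ge1$. With $\Delta:=\operatorname{dist}(Z,[a_0,a_0+1])$, we obtain

$$1\le\mathbb E\bigl[(Z-a_0-\tfrac12)\overline Y\bigr]\le\mathbb E\bigl[(\tfrac12+\Delta)|Y|\bigr]\le\tfrac12+q\,\mathbb E\Delta,$$

which is (ii). □

Let $K_d:=\operatorname{conv}\{x^\sigma\mid\sigma\text{ a state},\ \delta(\sigma)\le d\}$. These polytopes take over the role of the sets of half-integral points in [12, Lemma 7.2] and [22, Lemma 3.1].

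**Theorem 3.9** (*Protection Theorem*). *If $d\ge0$ and $d+D\le r/44$, then $K_d\subseteq(K_{d+D})^{[1]}$.*

**Proof.** Let $\delta(\sigma)\le d$, and let $a$ and $a_0$ be integral. We run a random process for $4q$ steps, starting at $\sigma$. If the current state $\rho$ has $a_0<ax^\rho<a_0+1$, we move to the random extension given by Lemma 3.8. Otherwise, we stay at $\rho$. The final state $\sigma^*$ satisfies

$$\delta(\sigma^*)\le d+4q\cdot8kq^2=d+D,$$

and the mean of $x^{\sigma^*}$ is $x^\sigma$, by (3).

Let $Z:=ax^{\sigma^*}$, and let $\mu$ be the probability that $a_0<Z<a_0+1$. A run that ends in this open interval moves in every step, and (i) fails at each of its moves. So each step is, with probability at least $\mu$, a move from a state at which (ii) holds. The distance to $[a_0,a_0+1]$ is zero before a move and does not change when we stay. Consequently,

$$\mathbb E\operatorname{dist}(Z,[a_0,a_0+1])\ge4q\cdot\frac{\mu}{2q}=2\mu.$$

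By symmetry, we may assume that $\mathbb E\max\{Z-a_0-1,0\}\ge\mu$. Then

$$\mathbb E\bigl[(Z-a_0-1)\,\mathbf 1[Z>a_0]\bigr]\ge\mu-\mu=0.$$

Thus the conditional mean of $x^{\sigma^*}$ given $Z>a_0$ satisfies $ax\ge a_0+1$. The conditional mean given $Z\le a_0$ satisfies $ax\le a_0$. (An event of probability zero is omitted.) Both means lie in $K_{d+D}$, and $x^\sigma$ is a convex combination of them. As $a$ and $a_0$ were arbitrary, $x^\sigma\in(K_{d+D})^{[1]}$. □

The empty assignment is a state, so $K_0\ne\emptyset$. Induction and monotonicity give the following corollary.

**Corollary 3.10.** *Let $k\ge7$ and $t\ge1$. If $32k\,24^{3k}\,t\le\gamma n/44$, then $P_k(\Psi_n)^{[t]}\ne\emptyset$.*

### 3.4. The general case

To transfer Corollary 3.10, we need two facts from the algebraic theory of valued constraints (cf. [19]). We give the short proofs, since conventions vary.

**Lemma 3.11.** *Suppose that $\Gamma$ has no cyclic fractional polymorphism.*

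(a) *The clone $\mathcal C(\Gamma)$ contains no cyclic operation.*

(b) *For every nonempty finite set $X$, there is a feasible instance $\Theta_X$ with variable set $A^X$ whose optimal assignments are exactly the operations $A^X\to A$ in $\mathcal C(\Gamma)$.*

**Proof.** Suppose that $\mathcal C(\Gamma)$ contains an $m$-ary cyclic operation. Choose an $m$-ary fractional polymorphism that maximizes the probability $\mu>0$ of drawing a cyclic operation. Draw $g$ and $h$ from it independently, and let $s$ be the cyclic shift of the arguments. Applying (2) twice shows that the law of $g(h,h\circ s,\dots,h\circ s^{m-1})$ is a fractional polymorphism. This operation is cyclic if $g$ or $h$ is. Hence $1-(1-\mu)^2\le\mu$, so $\mu=1$, a contradiction. This proves (a).

For (b), let $m=|X|$ and consider the following zero-sum game. The minimizer chooses an $m$-ary operation $g$ that preserves finiteness of all $f\in\Gamma$. The maximizer chooses $f\in\Gamma$ and tuples $z^1,\dots,z^m$ of finite cost. Such a choice exists, since otherwise a constant operation would be a cyclic fractional polymorphism. The payoff is

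$$f(g(z^1,\dots,z^m))-\frac1m\sum_if(z^i).$$

The game has value zero: the minimizer can choose a uniformly random projection, and the maximizer can choose tuples that minimize $f$. So the minimizer's optimal strategies are the fractional polymorphisms. By strict complementarity, the maximizer has a rational optimal strategy whose expected payoff is zero for $g\in\mathcal C(\Gamma)$ and positive for all other $g$. Scale its probabilities to integers and use them as weights of the terms $f(g(z^1,\dots,z^m))$. Keeping the terms of weight zero excludes the operations that do not preserve finiteness. □

The next proof uses the standard long-code construction; see [1].

**Theorem 3.12.** *There is an absolute constant $C$ with the following property. If $\Gamma$ has no cyclic fractional polymorphism, then there are $\epsilon>0$ and, for all large $n$, an instance $\Phi_n$ and a number $\theta_n\in\mathbb Q$ such that*

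(a) *$\Phi_n$ has $O(n)$ variables and terms, and its weights are $O(1)$;*

(b) *$\operatorname{opt}(\Phi_n)\ge\theta_n+\epsilon n$;*

(c) *for every level $k$ and all $1\le t\le n/C^k$, some $x\in P_k(\Phi_n)^{[t]}$ has $cx=\theta_n$.*

*The number $\epsilon$ and the implied constants depend only on $\Gamma$.*

**Proof.** Let $R_j\subseteq\mathbb Z_6^{N_j}$ be the set of tuples that satisfy constraint $j$ of $\Psi_n$, and let $\pi_{jv}:R_j\to\mathbb Z_6$ be the projection onto $v\in N_j$. All $R_j$ have $4\cdot6^6$ elements, so we may take the instances $\Theta_{R_j}$ to be copies of one instance $\Theta$. The variables of copy $j$ are the pairs $(j,u)$ with $u\in A^{R_j}$. Whenever $v\in N_j\cap N_{j'}$ and $h\in A^{\mathbb Z_6}$, we identify $(j,h\circ\pi_{jv})$ with $(j',h\circ\pi_{j'v})$. Let $\Phi_n$ be the sum of the copies, and let $\theta_n:=5n\operatorname{opt}(\Theta)$. Then (a) holds.

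An assignment for $\Phi_n$ gives an operation $g_j:A^{R_j}\to A$ for each $j$. By the identifications, $g_j^{\pi_{jv}}=g_{j'}^{\pi_{j'v}}$ for $v\in N_j\cap N_{j'}$. Let $J$ be the set of copies on which the assignment is optimal. Then $g_j\in\mathcal C(\Gamma)$ for $j\in J$. By Lemmas 3.11(a) and 2.3(b), the tuples $\xi(g_j)\in R_j$, $j\in J$, agree on common variables. So the constraints in $J$ can be satisfied simultaneously. By Lemma 3.4(b), more than $\gamma n$ copies lie outside $J$. Each of them exceeds $\operatorname{opt}(\Theta)$ by at least a fixed positive amount, which proves (b).

For (c), we regard the variables of $\Phi_n$ as functions of $z\in\mathbb Z_6^n$. Any two coordinates of $R_j$ take all $36$ pairs of values. Hence a nonconstant $u$ has at most one representation as $h\circ\pi_{jv}$. We associate with $(j,u)$

- the corresponding constant, if $u$ is constant;
- the function $h(z_v)$, if $u=h\circ\pi_{jv}$ is nonconstant;
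- the function $u(z|_{N_j})$, extended arbitrarily outside $R_j$, otherwise.

This respects the identifications, and each function depends on at most seven variables. If $z|_{N_j}\in R_j$, then copy $j$ receives the projection $u\mapsto u(z|_{N_j})$, which is an optimal assignment of that copy.

Pushing local distributions forward along these functions defines an integral linear map $\Lambda$ on $P_{7k}(\Psi_n)$. Its images are nonnegative and satisfy (1). For $x\in P_{7k}(\Psi_n)$, the distribution on the variables of any term of copy $j$ is induced by the marginal of $x$ on $N_j$. This marginal is supported on $R_j$. So no infeasible partial assignment has positive probability, and copy $j$ contributes exactly $\operatorname{opt}(\Theta)$ to the objective. Thus $\Lambda x\in P_k(\Phi_n)$ and $c\Lambda x=\theta_n$.

Choose $C$ such that $C^k\ge44\cdot32\cdot7k\cdot24^{21k}/\gamma$ for all $k\ge1$. Then (c) follows from Corollary 3.10 at level $7k$ and Lemma 2.2. □

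We can now state our main result.

**Theorem 3.13.** *For every finite language $\Gamma$ on a finite domain, the following statements are equivalent:*

(a) *$\Gamma$ has a cyclic fractional polymorphism;*

(b) *at some fixed level, one round of Gomory–Chvátal cuts solves every instance;*

(c) *at some fixed level, $o(n)$ rounds of Gomory–Chvátal cuts solve every instance with at most $n$ variables;*

(d) *at some fixed level, $o(n)$ rounds of split cuts solve every instance with at most $n$ variables.*

*If they fail, then both procedures need $\Omega(n)$ rounds in the worst case at every fixed level.*

**Proof.** By Theorem 3.3, (a) implies (b), which clearly implies (c). The inclusions $P_I\subseteq P^{[t]}\subseteq P^{(t)}$ show that (c) implies (d). If (a) fails, then Theorem 3.12 gives instances with $O(n)$ variables that need $\Omega(n)$ rounds of split cuts at any fixed level. So (d) fails, and the last claim follows as well. □

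Unless P = NP, the four statements are also equivalent to polynomial-time solvability [8,18,19,29]. If $\Gamma$ is crisp and they fail, then the instances $\Phi_n$ are infeasible. By Lemma 3.1, the largest rank of an integer-empty polytope $P_k(\Phi)$ with at most $n$ original variables is then $\Theta(n)$ for every fixed $k$. This applies, in particular, to 3-satisfiability and 3-coloring.

Since the instances in Theorem 3.12 do not depend on $k$, they still need $n^{1-o(1)}$ rounds at levels $k=o(\log n)$. We do not know whether the factor $C^k$ can be replaced by a polynomial in $k$.
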